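# Lower Bounds for Learning in Normal Form Games where Multiple-Timescales Reinforcement Learning Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Leslie and Collins showed that model-free players who learn on separate timescales converge to a Nash distribution when a nested family of differential equations is globally stable. We show that this hypothesis does not yield efficient learning, by their algorithm or any other. We consider $N$ players with two actions each and Boltzmann responses at a fixed temperature $\tau\le1/200$.

For an absolute constant $\epsilon>0$, finding an $\epsilon$-equilibrium of a game satisfying the hypothesis takes $2^{\Omega(N)}$ reward observations in the worst case, even if the smooth best response dynamics approach equilibrium in time $O(N)$ from every starting point. Players who know their own real-valued reward functions need $2^{\Omega(N)}$ bits of communication. Both bounds are optimal up to the constant in the exponent.

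Finally, suppose that the game is given in full, each reward depends on at most three opponents, a bound on the stability constants is supplied in binary, and $e^{1/(2\tau)}$ is rational. Finding an approximate Nash distribution is then equivalent to Sink-of-Verifiable-Line under randomised polynomial-time reductions, and the hardness holds at constant accuracy.

## 1 Introduction

Convergence theorems for learning in games are usually proved in two steps. The learning process is shown to follow a differential equation, and attention is restricted to games in which that equation is globally stable. Learning an equilibrium of a general game is known to take time exponential in the number of players, but one might hope that the restriction in the second step removes the hard games.

We study this question for the multiple-timescales algorithm of Leslie and Collins [11], in which the players are ranked by the speed at which they adapt. Their assumption **C** requires the faster players to settle at a unique point whenever the slower ones are held fixed. If the equation of the slowest player is also globally stable, the algorithm converges almost surely. We call such games *nested*. They include the $N$-player matching pennies game, in which learning at a common rate can fail. The theorem is asymptotic, and it is natural to ask whether better rates, or a better algorithm, would give a bound polynomial in $N$.

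We show that they would not. Section 2 attaches a hidden switch to an arbitrary game, so that the enlarged game is nested. Section 3 uses this to prove an exponential lower bound for all model-free procedures. Section 4 does the same for players who know their own rewards and can communicate, a model which includes smooth fictitious play. Both bounds are unconditional and hold at constant accuracy.

These constructions conceal information in very small signals, so we also ask what happens when nothing is concealed. Sections 5 and 6 answer this for nested games in which each reward depends on at most three opponents and the stability constants are bounded by a number given in binary. At a dense set of small temperatures, the problem is equivalent to following a verifiable line to its end.

### 1.1 Related work

For general two-action games, Rubinstein [13], building on Babichenko [2], proved an exponential query bound at constant accuracy. Hart and Mansour [8] used communication complexity to bound the speed of uncoupled learning, and Babichenko and Rubinstein [3] proved an exponential communication bound for approximate equilibria. We use [3] and [13] as black boxes. Our contribution is that the same orders of growth persist in games with a unique Nash distribution to which reinforcement learning converges. Exponential bounds for particular algorithms in potential games appear in [1], and the complexity of dynamics that converge in all games is studied in [4].

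A recent paper [15] reduces End-of-Line instances with a unique solution to bimatrix games with a unique equilibrium. We need more, namely uniqueness in every game obtained by freezing the slowest players at arbitrary mixed strategies. The closest work is that of Fearnley, Gordon, Mehta and Savani [7]. Their One-Permutation Discrete Contraction problem is a discrete counterpart of assumption **C**, and they prove it complete for the class UniqueEOPL. Section 5 borrows their recursive halving of a line. The new difficulty is to make the construction smooth without creating further equilibria of the faster players.

Several tools are also borrowed. The three-valued logic of Section 5 follows the Pure-Circuit method [6], and restoring a signal by repeated majority votes goes back to von Neumann [14]. Lemma 8 is a form of the classical smoothing estimate for the Radon transform. Its use here is related to the communication bound of Hatami, Hosseini and Lovett [9] for points and half-planes.

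### 1.2 Preliminaries

Each player $i=1,\dots,N$ has actions $0$ and $1$ and a reward function $r^i$ with values in $[0,1]$. We write $\pi^i$ for the probability of action $1$, and call $2\pi^i-1$ the player's *spin*. Unless indicated otherwise, norms are maximum norms.

The *advantage* of player $i$ is $u^i(\pi)=r^i(1,\pi^{-i})-r^i(0,\pi^{-i})$. We often specify a player by a multilinear advantage with values in $[-1,1]$; the rewards are then $(1\pm u^i)/2$. Fix a temperature $0<\tau\le1/200$. The Boltzmann smooth best response is

$$\beta^i(\pi)=\sigma(u^i(\pi)),\qquad \sigma(u)=\frac1{1+e^{-u/\tau}},$$

and has spin $\tanh(u^i/2\tau)$. A *Nash distribution* is a fixed point of $\beta$, and the *smooth best response dynamics* are $\dot\pi=\beta(\pi)-\pi$.

The *regret* of player $i$ is $\max(u^i,0)-\pi^iu^i$. An *$\epsilon$-equilibrium* is a joint strategy at which all regrets are at most $\epsilon$. A smooth best response has regret $|u^i|/(1+e^{|u^i|/\tau})\le\tau/2$.

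In the algorithms of [11], player $i$ samples an action $a_n^i$ from $\pi_n^i$, receives $R_n^i$, and updates

$$
\begin{aligned}
\pi^i_{n+1}&=(1-\lambda^i_n)\pi^i_n+\lambda^i_n\,\sigma\big(Q^i_n(1)-Q^i_n(0)\big),\\
Q^i_{n+1}(a)&=Q^i_n(a)+\mu_nI_{\{a^i_n=a\}}\big(R^i_n-Q^i_n(a)\big).
\end{aligned}
$$

The rates are deterministic sequences in $(0,1)$, square summable but not summable, with $\lambda_n^i/\mu_n\to0$. In the *two-timescales* algorithm $\lambda_n^i$ does not depend on $i$. In the *multiple-timescales* algorithm $\lambda_n^i/\lambda_n^j\to0$ for $i<j$.

A game is *nested* if it satisfies the following condition.

**U** *For each $i=0,\dots,N-1$ and each $\pi^{\le i}$, the equations $\pi^j=\beta^j(\pi)$, $j>i$, have exactly one solution $B^{>i}(\pi^{\le i})$, and $B^{>i}$ is Lipschitz.*

On its own timescale, player $i$ then follows

$$\dot\pi^i=f^i(\pi^{\le i}):=\beta^i\big(\pi^{\le i},B^{>i}(\pi^{\le i})\big)-\pi^i. \tag{1}$$

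The function $f^i$ is positive at $\pi^i=0$ and negative at $\pi^i=1$. So (1) has a globally asymptotically stable point $b^i(\pi^{<i})$ exactly when $f^i$ has a single zero. Zeros of $f^i$ correspond to solutions of the equations for players $i,\dots,N$. Hence **U** is equivalent to assumption **C** of [11] together with global stability of the slowest equation.

**Theorem 1 (Leslie and Collins)** *For both algorithms, $Q_n^i(a)-r^i(a,\pi_n^{-i})\to0$ almost surely. In a nested game, the multiple-timescales algorithm converges almost surely to the unique Nash distribution.*

See Theorems 7 and 12 of [11]. The first assertion is the fastest-timescale step of their argument and does not use **C**.

A *query* names a joint action and returns all the rewards. In a *protocol*, each player knows its own reward function, and the players broadcast bits using shared randomness. Messages are measurable functions of the sender's information, and the output is determined by the messages and the shared randomness. All costs are worst-case.

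**Theorem 2 (Rubinstein; Babichenko and Rubinstein)** *There are constants $\epsilon_0,c_0>0$ such that, for large $m$, finding an $\epsilon_0$-equilibrium of an arbitrary $m$-player two-action game with probability at least $2/3$ requires $2^{c_0m}$ queries. A protocol for the same task requires $2^{c_0m}$ bits.*

These follow from Corollary 1.9 of [13] and Theorem 2.2 of [3]. We also need the lower bound for unique disjointness [10, 12].

**Theorem 3 (Kalyanasundaram and Schnitger; Razborov)** *Two parties holding subsets $X,Y$ of a finite set $W$ must exchange $\Omega(|W|)$ bits to distinguish $|X\cap Y|=0$ from $|X\cap Y|=1$ with probability at least $2/3$.*

## 2 A game with a hidden switch

We enlarge a game $G$ by adding players who, under exact smooth best responses, spell out a password that switches $G$ off. Any approximate equilibrium will then either reveal the password or solve $G$.

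We first record a simple criterion for convergence. Call a game a *cascade* if the players can be divided into a sequence of blocks, and there is a joint strategy $\pi_*$, with two properties. The rewards in each block depend only on that block and earlier ones. Also, when the earlier blocks play as in $\pi_*$, the block's response map $\Psi$ satisfies

$$\|\Psi(x)-x_*\|<\|x-x_*\|\quad\text{for }x\ne x_*,$$

where $x_*$ is its part of $\pi_*$.

**Lemma 4** *In a cascade, $\pi_*$ is the unique Nash distribution. Both algorithms converge to it almost surely, whatever the order of the players' timescales.*

**Proof** Uniqueness follows block by block. Suppose that the blocks before a given one converge. By Theorem 1, each coordinate of the given block satisfies

$$x^i_{n+1}=(1-\lambda_n^i)x_n^i+\lambda_n^i\big(\Psi^i(x_n)+o(1)\big).$$

Let $\rho=\limsup\|x_n-x_*\|$. Since $\sum_n\lambda_n^i=\infty$, we have $\rho\le\max_{\|x-x_*\|\le\rho}\|\Psi(x)-x_*\|$. By compactness this maximum is less than $\rho$ unless $\rho=0$. ∎

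Let $G$ have $m$ players. Choose a code $W\subset\{0,1\}^m$ with pairwise Hamming distances greater than $m/3$ and $|W|\ge e^{m/18}$. A greedy choice achieves this, by Hoeffding's inequality. A word *decodes to* a member of $W$ if it is within distance $m/6$ of that member. Let $X,Y\subset W$ have exactly one common element $w$. The enlarged game $\Gamma$ has four groups of players.

1. The *source* is a group whose rewards depend only on actions within the group. One member is its *output player*.
2. There are $m$ pairs of *spellers*. Both members of the first pair have advantage equal to the spin of the output player. Both members of pair $j+1$ have advantage $I_{\{\text{the actions in pair }j\text{ differ}\}}-1/8$. The actions of the first members of the pairs form the *spelled word*.
3. There are $m$ *$X$-guards*, with advantage $I_{\{\text{the spelled word decodes into }X\}}-3/4$, and $m$ *$Y$-guards*, defined likewise.
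4. The *original players* receive zero if more than half of the guards of each kind play $1$. Otherwise they receive their rewards in $G$.

If both spellers in a pair use strategy $x$, the next pair responds with $H(x)=\sigma(2x(1-x)-1/8)$. Since $\sigma(1/16)>31/32$, we have $H(1/32)<1/32$ and $H(1/8)>31/32$. Also $H(1-x)=H(x)$. The image of each of

$$J_0=[1/32,1/8],\qquad J_1=[7/8,31/32]$$

therefore contains both intervals. Choosing preimages backwards, we find $\theta(w)\in[-1/2,1/2]$ such that

$$H^{j-1}\big(\sigma(\theta(w))\big)\in J_{w_j},\qquad j=1,\dots,m. \tag{2}$$

Call the source *tuned* if, as a game on its own, it is a nested cascade whose Nash distribution gives the output player spin $\theta(w)$.

For Sections 2–4 put $\epsilon=\min(\epsilon_0/2,1/32)$. Call a joint strategy *good* if either the spelled word decodes to $w$ with probability at least $1/4$, or the original players form an $\epsilon_0$-equilibrium of $G$. This property does not depend on the rewards of the source.

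**Lemma 5** *Every $\epsilon$-equilibrium of $\Gamma$ is good. If the source is tuned and $m$ is large enough in terms of $\tau$, then $\Gamma$ is a nested cascade.*

**Proof** Consider an $\epsilon$-equilibrium at which the word decodes to $w$ with probability less than $1/4$. The probabilities of decoding into $X$ and into $Y$ sum to less than $5/4$, so one of them is less than $5/8$. The corresponding guards have advantage below $-1/8$, and each plays $1$ with probability at most $8\epsilon$. By Markov's inequality, more than half of them play $1$ with probability at most $16\epsilon\le1/2$. The regrets of the original players in $G$ are therefore at most $2\epsilon\le\epsilon_0$.

Now let the source be tuned. The equations of the source, spellers and guards have a unique solution. By (2), each letter of the spelled word then differs from the letter of $w$ with probability at most $1/8$, independently. The word decodes to $w$ with probability at least $1-e^{-m/288}\ge7/8$, so each guard plays $1$ with probability at least $31/32$.

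By Hoeffding's inequality, the original players then face $G$ scaled by a factor of at most $2e^{-m/3}$. Advantages in $G$ are $2m$-Lipschitz and $\sigma$ is $1/(4\tau)$-Lipschitz. For large $m$ their response map is thus a contraction with constant $1/2$, and $\Gamma$ is a cascade.

To verify **U**, number the original players first, then the guards, then the spellers from the last pair to the first, and finally the source. If the frozen players include part of the source, **U** is inherited from the source. Otherwise all unfrozen source players, spellers and guards take the unique values just described, since their rewards do not involve frozen players. Any unfrozen original players then solve a contraction which depends on the frozen strategies in a Lipschitz way. ∎

**Lemma 6** *There is a constant $c_1>0$ and, for large $m$, a distribution $\nu$ on pairs $(X,Y)$ with one common element, with the following property. Fix $G$ and draw $(X,Y)$ from $\nu$. Suppose that the holders of $X$ and $Y$ exchange at most $c_1|W|$ bits and produce a joint strategy which is good with probability at least $0.71$. Then the original players form an $\epsilon_0$-equilibrium of $G$ with probability at least $0.67$.*

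**Proof** For small $c_1$ there is a $\nu$ under which no protocol of this length names $w$ with probability above $1/100$. Otherwise the minimax theorem gives a randomised protocol that names $w$ with probability at least $1/100$ on every pair. Running it $200$ times, and checking each candidate with two bits, would contradict Theorem 3.

From a joint strategy one can sample the spelled word and decode it. The first alternative in the definition of a good strategy therefore has probability at most $0.04$. ∎

## 3 Model-free learning

It remains to construct a tuned source which looks like a source carrying no information about $w$. For learners who only observe rewards, it is enough to attach the signal to a rare event.

**Theorem 7** *There is an absolute constant $c>0$ such that, for each $\tau\le1/200$ and all large $N$, there is a class of $N$-player two-action games with the following properties.*

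1. *Every game in the class is nested. Both algorithms converge almost surely to its unique Nash distribution $\pi_*$, whatever the order of the timescales.*
2. *Every trajectory of the smooth best response dynamics satisfies $\|\pi(t)-\pi_*\|\le e^{CN-t/4}$, where $C$ depends only on $\tau$.*
3. *Any procedure which finds an $\epsilon$-equilibrium with probability at least $3/4$ in each game of the class requires $2^{cN}$ queries.*

**Proof** The source consists of $m$ players with zero advantage and a chain of $m$ relays. Choose a key $k\in\{0,1\}^m$. The first relay has advantage $\zeta$ when the zero-advantage players play $k$, and zero otherwise. Each later relay has advantage equal to the spin of its predecessor. The last relay is the output player. The dependencies are acyclic, so the source is a cascade, and it is nested when numbered from the output backwards.

A spin $s\in[-1/2,1/2]$ is produced by the advantage $2\tau\operatorname{artanh}s$, whose magnitude is at most $|s|/2$. The output spin $\theta(w)$ therefore requires an expected advantage of magnitude at most $2^{-m}$ at the first relay. At the Nash distribution this expected advantage is $2^{-m}\zeta$. Hence some $\zeta(w)\in[-1,1]$ tunes the source for every key.

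Our class consists of the resulting games, for all $G,X,Y$ and $k$. They have $7m$ players; for other $N$, add indifferent players who affect nobody. Part 1 follows from Lemmas 4 and 5.

For part 2, take as blocks the zero-advantage players, each relay, each pair of spellers, the guards, and the original players. Let $E_j(t)$ be the distance of block $j$ from its equilibrium value. Its upper right derivative is at most

$$-\tfrac12E_j+K_j\max_{l<j}E_l,$$

where $K_j$ is a Lipschitz constant for its response to the earlier blocks. By induction, $E_j(t)\le e^{-t/4}\prod_{l\le j}\max(1,4K_l)$. We have $K_j=O(m/\tau)$ for the first relay, the guards and the original players, and $K_j=O(1/\tau)$ otherwise. The product is thus at most $e^{CN}$.

For part 3, suppose that a procedure succeeds using $q\le\min(2^m/25,\,c_1|W|/2)$ queries. Fix $G$, draw $(X,Y)$ from $\nu$, and draw $k$ uniformly. Run the procedure with $\zeta=0$ in place of $\zeta(w)$, stopping after $q$ queries. This run is independent of $k$, and it agrees with the true run unless some query uses the key. That event has probability at most $q2^{-m}\le0.04$. By Lemma 5, the output is good with probability at least $0.71$.

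When $\zeta=0$, a query can be answered using one bit from the holder of $X$, one bit from the holder of $Y$, and one query to $G$. Lemma 6 shows that the run solves $G$ with probability at least $0.67$. Someone with query access to $G$ can draw $(X,Y)$ and perform this run, so Theorem 2 gives $q\ge2^{c_0m}$. Every successful procedure therefore uses $2^{\Omega(m)}$ queries. ∎

One round of model-free play is one query, even if the players pool their observations. When $\tau\le\epsilon$, the Nash distribution is an $\epsilon/2$-equilibrium, so the algorithms of [11] do eventually solve the problem in part 3. No choice of rates makes them solve it in $2^{o(N)}$ rounds throughout the class. In the other direction, $2^N$ queries reveal the whole game.

## 4 Players who know their own rewards

The previous source would fail if the first relay could announce $\zeta$. We now share the signal among four players, as the vertical distance of a point from a line.

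**Lemma 8** *Let $a,b,x$ be independent and uniform on $[0,1]$. For measurable $A\subset[0,1]^2$ and $A'\subset[0,1]\times[-1,3]$, put*

$$p(\zeta)=\mathbb P\big((a,b)\in A,\ (x,ax+b+\zeta)\in A'\big).$$

*Then $|p(\zeta)-p(0)|\le8\sqrt{|\zeta|}$.*

**Proof** Let $f,g$ be the indicators of $A,A'$, and let $\hat f,\hat g$ be their Fourier transforms in the second variable. Parseval's identity and Fubini's theorem give

$$p(\zeta)=\int e^{2\pi\mathrm i\omega\zeta}\,\mathcal I(\omega)\,d\omega,\qquad
\mathcal I(\omega)=\iint\overline{\hat f(a,\omega)}\,\hat g(x,\omega)\,e^{2\pi\mathrm i\omega ax}\,da\,dx.$$

The integral over $a$ is a Fourier transform evaluated at $-\omega x$. By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$|\mathcal I(\omega)|\le|\omega|^{-1/2}\|\hat f(\cdot,\omega)\|_2\,\|\hat g(\cdot,\omega)\|_2.$$

Also $|e^{2\pi\mathrm i\omega\zeta}-1|\le\min(2,2\pi|\omega\zeta|)\le\sqrt{4\pi|\omega\zeta|}$. Integrating over $\omega$ gives

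$$|p(\zeta)-p(0)|\le\sqrt{4\pi|\zeta|}\,\|f\|_2\|g\|_2\le8\sqrt{|\zeta|}.\qquad∎$$

To withstand exponentially many messages, $\zeta$ must be doubly exponentially small. We amplify it with pairs of players whose equilibrium is approximately a cube root of their input.

**Theorem 9** *There is an absolute constant $c>0$ such that, for each $\tau\le1/200$ and all large $N$, there is a class of $N$-player two-action games with real rewards which satisfies part 1 of Theorem 7, and for which any protocol finding an $\epsilon$-equilibrium with probability at least $3/4$ requires $2^{cN}$ bits.*

**Proof** Take $a,b,x\in[0,1]$ and $y\in[-1,3]$. Four source players have constant advantages, chosen so that their smooth best responses have spins $a/4,b/4,x/4,y/4$. Denote their actual spins by $s_a,s_b,s_x,s_y$, and put

$$h_0=4s_y-16s_as_x-4s_b.$$

At equilibrium $h_0=y-ax-b$. Add $m$ pairs of players. The members of pair $j$ have spins $h_j,h_j'$ and respective advantages

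$$2\tau(h_{j-1}+h_j'),\qquad 2\tau h_j.$$

These are bounded in magnitude by $50\tau<1$. The output spin is $h_m$.

The smooth best responses in pair $j$ have spins $\tanh(h_{j-1}+h_j')$ and $\tanh h_j$. Given $h_{j-1}$, the pair has a unique equilibrium, determined by

$$\varphi(h_j)=h_{j-1},\qquad\varphi(s)=\operatorname{artanh}s-\tanh s,$$

because $\varphi$ is an increasing bijection from $(-1,1)$ to $\mathbb R$. Since $\tanh$ strictly decreases distances, the source is a cascade. It is nested when numbered from the last pair backwards. Indeed, the unfrozen pairs do not depend on frozen players, and if just one member of a pair is frozen the other simply responds to it.

For $0\le s\le1/2$ we have $\operatorname{artanh}s-s\le4s^3/9$ and $s-\tanh s\le s^3/3$. Thus $|\varphi(s)|\le|s|^3$ on $[-1/2,1/2]$. The source is tuned when $y=ax+b+\zeta(w)$, where

$$\zeta(w)=\varphi^m(\theta(w)),\qquad|\zeta(w)|\le2^{-3^m}.$$

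Our class consists of all the games with such a source, padded as before from $7m+4$ players to $N$. Lemmas 4 and 5 give the convergence assertions.

Suppose that a protocol succeeds using $q\le\min(2^m,c_1|W|)$ bits. Fix $G,X,Y$ and the shared randomness, and draw $a,b,x$ uniformly. There are at most $2^q$ transcripts. Each message depends only on its sender's input and earlier messages, so the event that a given transcript occurs has the form

$$\{(a,b)\in A,\ (x,y)\in A'\}.$$

By Lemma 8, replacing $\zeta(w)$ by zero changes the distribution of the output by at most $2^{q+3-3^m/2}$ in total variation. This is below $0.04$ for large $m$. Averaging over the shared randomness, the run with $y=ax+b$ produces a good strategy with probability at least $0.71$.

In this run the whole source can be generated from shared randomness, without knowledge of $w$. If $(X,Y)$ is drawn from $\nu$, Lemma 6 shows that the run solves $G$ with probability at least $0.67$. The players of $G$ can perform it themselves, drawing $X,Y,a,b,x$ from their shared randomness. Theorem 2 gives $q\ge2^{c_0m}$, as required. ∎

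Consider any learning rule in which players use their own reward functions and the history of joint actions. Its first $n$ rounds can be simulated with $Nn$ bits. A further $O(N\log N)$ bits announce the strategies accurately enough to change no regret by more than $\epsilon/2$. Such a rule therefore needs $2^{\Omega(N)}$ rounds to be at an $\epsilon/2$-equilibrium with probability $3/4$ throughout the class. In the other direction, $O(N2^N)$ bits suffice to announce all rewards to constant accuracy.

## 5 Games that are known in full

Say that a nested game has *modulus* $L\ge1$ if every $B^{>i}$ is $L$-Lipschitz and, for all $i$ and $\pi^{\le i}$,

$$|\pi^i-b^i(\pi^{<i})|\le L\,|f^i(\pi^{\le i})|.$$

In this section and the next, the fixed temperature $\tau\le1/200$ is such that $e^{1/(2\tau)}$ is rational. This makes the rewards constructed below rational. We compare two promise problems.

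**Nested.** The input is a two-action game, given by rational tables in which each reward depends on at most three opponents, together with positive integers $L$ and $1/\delta$ in binary. The game is promised to be nested with modulus $L$. Find $\pi$ with $\|\pi-\beta(\pi)\|\le\delta$.

**Sink-of-Verifiable-Line (SVL).** The input consists of Boolean circuits $S,V$, a word $v_0$ and an integer $T$ in binary. Put $v_t=S^t(v_0)$. It is promised that, for $t\le T$, $V(v,t)=1$ exactly when $v=v_t$. Find $v_T$.

SVL goes back to Abbott, Kane and Valiant. Bitansky, Paneth and Rosen [5] showed that it has no polynomial-time algorithm if sub-exponentially secure indistinguishability obfuscation and injective one-way functions exist.

We reduce SVL to Nested. By using the words $(t,v_{\min(t,T)})$, we may assume that $T=2^d-1$.

### 5.1 Players as gates

Put $\ell=\sigma(-1/2)<e^{-100}$, and normalise a strategy $x$ to $\bar x=(x-\ell)/(1-2\ell)$. A player has *value* $0$ or $1$ if $\bar x$ is within $1/20$ of that number. Such a value is *Boolean*; otherwise the value is undetermined. In logical statements we identify players with their values, so $z\ne0$ means that $z$ is $1$ or undetermined.

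Call a player *settled* if its regret is at most $1/200$. Smooth best responses are settled. A settled player has value $1$ if its advantage is at least $1/6$, and value $0$ if its advantage is at most $-1/6$.

A *gate* is a player with advantage $F-1/2$, where $F$ is the multilinear extension of a Boolean function, evaluated at the normalised strategies of distinct input players. We use constants, copies, NOT, binary AND and OR, and the majority of three. We also use two biased copies, $\mathrm{Lo}\,z$ and $\mathrm{Hi}\,z$, with advantages $\bar z-1/3$ and $\bar z-2/3$. Settled gates obey three rules.

1. Boolean inputs give the correct Boolean output.
2. An AND with an input $0$ has value $0$, and an OR with an input $1$ has value $1$.
3. If $\mathrm{Hi}\,z\ne0$ then $\mathrm{Lo}\,z=1$.

In the first two cases the advantage has the correct sign and magnitude at least $1/6$. In the third, $\mathrm{Hi}\,z\neq0$ forces $\bar z>1/2$.

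A *ladder* on $z$ has successive rungs $\mathrm{Lo}\,z,\ \mathrm{Lo}\,\mathrm{Hi}\,z,\ \mathrm{Lo}\,\mathrm{Hi}^2z,\dots$, attached to a single chain of Hi gates. We write the rungs as $z[r]$, indexed by consecutive integers. If $z$ is Boolean, all rungs equal $z$. In general,

$$r<r'\ \text{ and }\ z[r']\ne0\quad\Longrightarrow\quad z[r]=1. \tag{3}$$

A *filter* consists of three copies of its input, followed by $m\ge1$ layers of three majority gates, each reading the previous layer. Its output is one gate of the last layer. It preserves Boolean values.

Under exact smooth best responses a filter does much more. Let $\psi(z)$ be the normalisation of $\sigma(z-1/2)$. On normalised strategies the filter computes

$$D=P^m\circ\psi,\qquad P(z)=\psi(3z^2-2z^3).$$

We have $\psi(0)=0$, $\psi(1-z)=1-\psi(z)$, and $|\psi'|\le1$ on $[-1/4,1/4]$. For $|z|\le1/8$ it follows that $|P(z)|\le4z^2$ and $|P'(z)|\le7|z|$, and so $|P^j(z)|\le\frac142^{-2^j}$. With $\eta=2^{1-2^{m-1}}$, the chain rule and symmetry give

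$$|D(\bar z)|\le\eta\ \text{ if }z\text{ has value }0,\qquad|D'(\bar z)|\le\eta\ \text{ if }z\text{ is Boolean}. \tag{4}$$

### 5.2 A game that follows the line

The game has $d$ *registers*, each with one player for every bit of a word. Register $1$ seeks the midpoint of the line. Register $2$ seeks the midpoint of the first or second half, according to whether register $1$ has succeeded, and so on. The remaining players form an acyclic *circuit* that reads the registers.

Put a three-rung ladder on each member $x$ of register $j$. The middle rungs form a word $r_j$. Let $\phi_j$ be the conjunction of $\neg x[1]\vee x[3]$ over these members. For $j=1,\dots,d$ in turn, define

$$z_j=\phi_j\wedge V(r_j,q_j),\qquad c_j=z_j[0].$$

Here $z_j$ carries a ladder indexed by $-d-1,\dots,d$, and $q_j$ is the $d$-digit binary word $c_1\cdots c_{j-1}10\cdots0$. Next define

$$
\begin{aligned}
e_{jk}&=\neg z_j[k-d-1]\vee z_j[d+1-k]\qquad(j<k),\\
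\alpha_k&=\textstyle\bigwedge_{j<k}e_{jk},\qquad\alpha_1=1,\\
y_j&=(c_j\wedge r_j)\vee(\neg c_j\wedge y_{j-1}),\qquad y_0=v_0,\\
g_k&=\big(z_k[-d-1]\wedge r_k\big)\vee\big(\neg z_k[-d]\wedge S(y_d)\big).
\end{aligned}
$$

Operations on words are bitwise. Finally, each member of register $k$ is an AND gate whose inputs are $\alpha_k$ and the corresponding bit of $g_k$, both passed through filters.

The signals $e_{jk}$ control the passage from one half of the line to the other. As $z_j$ rises, the later registers are turned off in the order $j+1,\dots,d$. Then $c_j$ changes, and they are turned on in the reverse order. A register is thus never active without the later registers on which it relies.

When the circuit is settled, we have three facts.

**(a)** *Suppose that $c_1,\dots,c_{j-1}$ are Boolean. If $z_j\ne0$ then $r_j=v_{q_j}$. If register $j$ has value $v_{q_j}$ then $z_j=1$.*

By (3), an undetermined bit of $r_j$ would force $\phi_j=0$. So when $z_j\ne0$, the verifier has Boolean inputs and must accept. The second statement follows from rule 1.

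**(b)** *If all the $c_j$ are Boolean, then $y_d=v_p$, where $p$ has binary digits $c_1\cdots c_d$.*

This follows by induction from (a), since $c_j=1$ implies $z_j\ne0$.

**(c)** *If $e_{jk}\ne0$, then $c_j$ is Boolean and $e_{jl}=1$ for all $l>k$.*

Either $z_j[k-d-1]\ne1$, and all higher rungs are $0$, or $z_j[d+1-k]\ne0$, and all lower rungs are $1$.

The next lemma makes no assumption about registers $1,\dots,k$.

**Lemma 10** *Suppose that the circuit and registers $k+1,\dots,d$ are settled. If $\alpha_k\ne0$, then $c_1,\dots,c_{k-1}$ are Boolean and $g_k=v_{q_k}$.*

**Proof** We use downward induction on $k$. By (c), for each $j<k$ the value $c_j$ is Boolean and $e_{jl}=1$ for all $l>k$. By (3), at least one of the selectors $z_k[-d-1]$ and $\neg z_k[-d]$ equals $1$. It therefore suffices to show that any selector which is not $0$ is attached to the word $v_{q_k}$.

If $z_k[-d-1]\ne0$, then $z_k\ne0$, and $r_k=v_{q_k}$ by (a).

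If $\neg z_k[-d]\ne0$, then all rungs of $z_k$ above $-d$ are $0$. Hence $c_k=0$ and $e_{kl}=1$ for $l>k$. We claim that $z_l=1$ for $l=k+1,\dots,d$; this is vacuous when $k=d$. Suppose that it holds for the indices strictly between $k$ and $l$. Then all $e_{jl}$ with $j<l$ equal $1$, so $\alpha_l=1$. The lemma for $l$ gives $g_l=v_{q_l}$. Register $l$ is settled and so has this value, and (a) gives $z_l=1$.

Thus $c_1\cdots c_d=c_1\cdots c_{k-1}01\cdots1$, which represents $q_k-1$. By (b), $S(y_d)=v_{q_k}$. ∎

If all players are settled, Lemma 10 and (a) give successively $\alpha_1=1$, $z_1=1$, $\alpha_2=1,\dots,z_d=1$. Then $q_d=T$, and register $d$ has value $v_T$.

### 5.3 Verifying the convergence assumption

Number the members of registers $1,\dots,d$ first, in that order. Then number the circuit so that each gate follows its inputs.

Let $M$ be the number of players outside the filters. A path through the circuit meets at most one filter, so it has length at most $M+m+1$. Once the registers and any initial part of the circuit are frozen, the remaining equations have a unique smooth solution. It is $\Lambda$-Lipschitz, where $\Lambda=C^{M+m}$ and $C$ is a sufficiently large integer depending only on $\tau$.

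Write $x=(x_1,\dots,x_d)$ for the strategies of the registers. Let $\Phi_k(x)$ be the response of register $k$ when the circuit plays exact smooth best responses. Componentwise,

$$\Phi_k=\sigma\big(D(\bar\alpha_k)D(\bar g_k)-1/2\big).$$

The product rule splits its derivative into two terms. The term from $D(\bar\alpha_k)$ has norm at most $\Lambda$ and involves only $x_{<k}$, because $\alpha_k$ is wired only to earlier registers. The other term contains the factor $D(\bar\alpha_k)D'(\bar g_k)$.

Suppose that the later registers play smooth best responses. By Lemma 10, either $\alpha_k=0$ or $g_k$ is Boolean. By (4), one of $|D(\bar\alpha_k)|$ and $|D'(\bar g_k)|$ is then at most $\eta$. The remaining factors are bounded by a constant to the power $M+m$. For large enough $C$, the second term therefore has norm at most $\eta\Lambda$.

Choose $m$ so that

$$\eta(2\Lambda)^d\le1/2.$$

Since $d\le M$ and $\eta$ decreases doubly exponentially, $m=O(\log M)$ suffices.

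We claim, by downward induction on $k$, that for each $x_{\le k}$ the later registers have a unique equilibrium, and that the resulting full vector $Z_k(x_{\le k})$ is smooth and $(2\Lambda)^{d-k}$-Lipschitz. This is trivial for $k=d$. Given the claim for $k$, the derivative bounds show that $\Psi=\Phi_k\circ Z_k$ satisfies

$$\|\Psi(x_{\le k})-\Psi(x'_{\le k})\|\le\Lambda\|x_{<k}-x'_{<k}\|+\tfrac12\|x_{\le k}-x'_{\le k}\|. \tag{5}$$

Freeze the earlier registers and any initial part of register $k$. By (5), the remaining members of register $k$ solve a contraction, and the solution is $2\Lambda$-Lipschitz in the frozen strategies. It is smooth by the implicit function theorem. Taking the initial part to be empty proves the claim for $k-1$. Taking it to be arbitrary proves **U**, with Lipschitz constants at most $(2\Lambda)^{d+1}$.

Finally, change the strategy of the last frozen member $i$ of register $k$ by $t$. By (5), the unfrozen members of that register move by at most $|t|/2$, and so does the response of $i$. Hence $f^i$ has slope at most $-1/2$ in $\pi^i$. For a player in the circuit the slope is $-1$. The game therefore has modulus $(2\Lambda)^{d+1}$, which has polynomially many digits. This establishes the following result.

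**Theorem 11** *Fix $\tau\le1/200$ with $e^{1/(2\tau)}$ rational. From an SVL instance one can construct in polynomial time a nested two-action game, and a modulus for it in binary, such that every $1/200$-equilibrium reveals $v_T$. Each reward depends on at most three opponents and belongs to a finite set of rationals depending only on $\tau$. In particular, SVL reduces to Nested with $\delta=1/400$.*

For the last statement, note that $\|\pi-\beta(\pi)\|\le\delta$ implies regrets of at most $\tau/2+\delta$.

## 6 A matching upper bound

Theorem 11 cannot be strengthened to a problem harder than SVL. The reason is that the equilibrium of the faster players traces a curve as one slower player moves, and points of this curve can be recognised.

**Theorem 12** *For $\tau$ as in Theorem 11, Nested can be solved with probability at least $3/4$ in randomised polynomial time, given an oracle for SVL.*

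**Proof** Put $F=\beta-\mathrm{id}$. Each component involves at most four coordinates. So an integer $K\ge2$, depending only on $\tau$, bounds the first two derivatives of $F$ on $[-1,2]^N$. We first show that, with $\kappa=(3KL^2)^N$,

$$\|\pi^{>i}-B^{>i}(\pi^{\le i})\|\le\kappa\|F^{>i}(\pi)\|\qquad\text{for }\pi\in[0,1]^N. \tag{6}$$

Suppose that this holds for $i$ with a constant $\kappa_i\ge1$, starting from the empty case $\kappa_N=1$. Put $\rho=\|F^{\ge i}(\pi)\|$. Replacing $\pi^{>i}$ by $B^{>i}(\pi^{\le i})$ moves $\pi$ by at most $\kappa_i\rho$, so $|f^i(\pi^{\le i})|\le(1+K\kappa_i)\rho$. Moving $\pi^i$ to $b^i$, with the faster players following, adds a distance of at most $L^2(1+K\kappa_i)\rho$. We may thus take $\kappa_{i-1}=3KL^2\kappa_i$, which proves (6).

The solution $B^{>i}$ is interior. By (6), the Jacobian of $F^{>i}$ in the variables $\pi^{>i}$ has an inverse of norm at most $\kappa$ there. Within distance $r=1/(4\kappa K)$ the inverse has norm at most $2\kappa$, and each Newton step divides the error by at least four. From any point within $r$, we can therefore compute $B^{>i}$ to any number of digits in time polynomial in that number and the input size.

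Fix $i<N$ and write $y(t)=B^{>i}(0,\dots,0,t)$. Suppose that we know a point within $r$ of $y(0)$. We show how to compute $y(t)$, for rational $t\in[0,1]$, with one oracle call. Put

$$h=\frac r{3\kappa K},\qquad T=\lceil L/h\rceil,\qquad y_k=y(kt/T).$$

Consecutive points $y_k$ are within $h$ of each other. Let $\gamma$ be a small power of $1/2$, and draw $\xi$ uniformly from the multiples of $\gamma$ in $[0,1)$. Define $v_k=\lfloor y_k/h+\xi\rfloor$ coordinatewise, so that $\|hv_k-y_k\|\le h$. Except with probability $3\gamma N(T+1)$, no coordinate of any $y_k/h+\xi$ is within $\gamma$ of an integer. In that case Newton's method determines $v_k$ exactly from any point within $r$ of $y_k$.

The words of our line are the pairs $(k,v_k)$. The successor circuit starts Newton's method for $y_{k+1}$ at $hv_k$, which is within $2h\le r$ of it.

To verify a proposed pair $(k,v)$, first check its index. Project $hv$ onto the unit cube, and evaluate $\|F^{>i}\|$ there, with $\pi^{\le i}=(0,\dots,0,kt/T)$, to accuracy $Kh$. Reject if the result exceeds $2Kh$. The true word passes this test. By (6), any word that passes gives a point within $3\kappa Kh=r$ of $y_k$, so we can compute $v_k$ and compare it with $v$. Both circuits have polynomial size, and the end of the line gives $y(t)$ to any required precision.

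The function $t\mapsto f^i(0,\dots,0,t)$ is $KL$-Lipschitz and changes sign on $[0,1]$. Put $\delta'=\min(\delta,r/\kappa)$. Apply bisection, evaluating to accuracy $\delta'/4$ and stopping when a computed value has magnitude at most $\delta'/2$. After $O(\log(KL/\delta'))$ evaluations, a sufficiently accurate approximation to $y(t)$ gives a joint strategy with $\pi^{<i}=0$ and $\|F^{\ge i}(\pi)\|\le\delta'$. By (6), $\pi^{\ge i}$ is within $r$ of $B^{>i-1}(0,\dots,0)$. This is the starting point needed for player $i-1$.

Begin with $i=N$, where bisection needs no oracle, and continue down to $i=1$. The final joint strategy solves Nested. There are polynomially many oracle calls, so a $\gamma$ with polynomially many digits makes the total failure probability at most $1/4$. ∎

## 7 Conclusion

The hypothesis under which multiple-timescales learning converges does not make learning efficient. For two-action games satisfying it, the query and communication costs of a sufficiently small constant accuracy remain $2^{\Theta(N)}$, as they are for arbitrary games. The query bound holds even when the smooth best response dynamics converge in linear time. Thus treating value estimates as exact, which is harmless in the limit, can conceal an exponential cost that no model-free procedure avoids.

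The games in Sections 3 and 4 are extremely sensitive to their rewards, and we claim no bound on the modulus of those in Section 4. Section 5 shows that a computational obstacle remains with a fixed finite set of rewards, three relevant opponents per player and an explicit exponential bound on the modulus. Section 6 shows that, in this setting, the obstacle is exactly SVL.

We have verified **U** for one ordering of the players, as the theorem of [11] requires. We do not know whether the same lower bounds hold for two-action games that satisfy it for every ordering.
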